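# NEAR-OPTIMAL MULTI-SOURCE DATA COLLECTION WITHOUT LOOKAHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner with few target labels can buy batches of data from $K$ related sites. Minimizing the posterior variance of its target predictor is an intractable belief MDP, and the usual substitute, one-step lookahead, can be arbitrarily far from optimal. We show that near-optimal collection needs no lookahead: it suffices to request each site with probability equal to its Shapley share of the current variance. The sources must be independent but may have arbitrary priors and likelihoods. If the predictor has interactions among at most $p$ sources, the rule comes within a factor of two of the variance of every adaptive policy, at every budget, using at most $p(p+1)$ times as many batches in expectation. The bound does not depend on $K$, the dimension, or the noise, and it extends to predictors with higher-order interactions. We also determine how much extra budget is unavoidable when a constant factor in variance is allowed. For order $p$, the optimal factor is exactly $p$, both for bounded lookahead and, under the Unique Games Conjecture, for polynomial-time planning. For arbitrary predictors under a fixed budget, the optimal factor for bounded lookahead is $\Theta(\sqrt K)$.

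## 1 INTRODUCTION

An agency that must predict income in a thinly surveyed region can commission interviews in other regions, one batch at a time. Each batch changes what is known about its own site, and may change how much the other sites matter. The best next purchase therefore depends on all the purchases that could follow it.

Anonymous (2026) formulate this problem as a belief Markov decision process (MDP). Its terminal cost is the posterior variance of a predictor fitted to the target data. Their framework admits any posterior module and any prediction model, and they replace exact planning by one-step lookahead. In a Gaussian linear model, they prove that this policy approaches an oracle allocation as the budget grows, assuming every source is sampled often enough. This leaves the general problem open: *can a tractable policy compete with the optimal adaptive policy at a finite budget, whatever the source models are?*

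One-step lookahead cannot. Take three independent standard normal parameters, observed with Gaussian noise, and the prediction $\theta^1\theta^2+\theta^3$. An observation from source 1 or source 2 alone leaves the posterior mean unchanged, so lookahead samples source 3 forever. Its variance stays above one, while uniform collection attains $O(1/T)$ with $T$ observations.

We replace simulation of future data by attribution of present uncertainty. The policy divides the current variance among the sources by their Shapley values and samples in proportion. To analyze it, we run an arbitrary competing policy on the same data streams. Whenever the competitor is expected to do much better, our next batch is likely to be one that it also buys. Its budget limits how often this can happen. The **contributions** are as follows.

1. **A guarantee at every budget.** Shapley allocation is within explicit factors of every adaptive policy, for arbitrary independent source models (Theorem 2). For additive predictors and a price per batch, its approximation ratio is $e/(e-1)$, which no bounded lookahead can improve.
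2. **Oracle recovery and a simple implementation.** In the Gaussian model, the same rule attains the oracle allocation with no sampling assumption or forced exploration (Theorem 4). A variant runs exactly from pairs of posterior draws (Proposition 5).
3. **The price of not planning.** Matching upper and lower bounds identify the necessary budget inflation as $p$ for predictors of order $p$ and $\Theta(\sqrt K)$ in general (Theorems 6 and 7).

## 2 RELATED WORK

**Variance-based sequential design.** Anonymous (2026) and Mittal et al. (2025) prove asymptotic allocation results for posterior variance minimization. Mussmann (2026) gives a finite-budget ratio for greedy design in Bayesian linear regression. There the variance does not depend on the labels, so adaptivity plays no role. Our benchmark is fully adaptive, and the predictor may be nonlinear.

**Guarantees for adaptive policies.** Standard guarantees for greedy policies require adaptive submodularity (Golovin & Krause, 2011) or a separable observation channel (Chen et al., 2015). Guha & Munagala (2007) obtain constant factors for budgeted learning from a linear program over each arm's belief states. We assume no diminishing returns and use no transition model.

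**Priced information.** Closest in technique is work on evaluating a Boolean function of independent bits. Blanc et al. (2021) query bits by influence per unit cost. Nadimpalli et al. (2025) treat unknown costs by investing in proportion to influences, and prove lower bounds for the AND and Tribes functions. Our bounded-lookahead lower bounds adapt those two examples. Our sources are general statistical experiments, and our error guarantee is multiplicative. In the Boolean setting, our argument also improves their upper bound (Section D).

**Variance attribution.** Shapley effects are due to Owen (2014), and variance contributions have been used to guide input data collection (Song & Nelson, 2015). Our proofs borrow the level-by-level revealment argument of Schramm & Steif (2010). The charging step resembles Pitt's (1985) for vertex cover, and the random deadline comes from ski rental (Karlin et al., 1994). To our knowledge, attribution has not previously been shown to approximate Bayes-optimal sequential design.

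## 3 DATA COLLECTION AS A BELIEF MDP

Source $k$ has an unknown parameter $\theta^k$ and returns batches $Z^k_1,Z^k_2,\dots$, one per request. A fixed rule, which may refit on the target sample, maps $\theta=(\theta^1,\dots,\theta^K)$ to a predictor $\psi_\theta$. We write $\|\cdot\|$ for the norm of $L^2(P_X^{\mathrm{tgt}})$. All laws are conditional on the target sample and any initial data. The following assumption holds throughout.

**Assumption 1** (Independent sources)**.** The blocks $W^k=(\theta^k,Z^k_1,Z^k_2,\dots)$ are independent, and $\mathbb E\|\psi_\theta\|^2<\infty$.

The law within a block is unrestricted. It may be a Gaussian process, a Bayesian neural network with unknown noise, or an autoregressive model in which $\theta^k$ is a completed dataset.

**Objective.** A policy uses its history and an independent random seed to choose a source or stop. After $t$ requests, let $\mathcal F_t$ be the history, $\mu_t$ the posterior, and $r^k_t$ the number of batches from source $k$. The remaining variance is

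$$C_t=\mathbb E\big[\|\psi_\theta-\bar\psi_t\|^2\mid\mathcal F_t\big],\qquad \bar\psi_t=\mathbb E[\psi_\theta\mid\mathcal F_t].$$

We assume $C_0>0$. For a policy $\pi$ making $N$ requests, write $T^\pi=\mathbb E N$, assumed finite, and $V^\pi=\mathbb E C_N$. The value of the belief MDP is $C^\star(T)$, the infimum of $V^\pi$ over policies with $N\le T$ surely.

**Interactions.** The posterior is a product measure, so $\psi_\theta$ has a Hoeffding decomposition $\sum_{S\subseteq[K]}\psi_S$ under $\mu_t$ (Efron & Stein, 1981). The term $\psi_S$ depends only on the sources in $S$ and has mean zero in each of them. With $v_S=\mathbb E_{\mu_t}\|\psi_S\|^2$, we have $C_t=\sum_{S\ne\emptyset}v_S$.

The predictor has *order at most $p$* if it is a sum of square-integrable terms that each involve at most $p$ sources. Then $v_S=0$ for $|S|>p$ at every round. A fixed mixture of source functions has order one. A fixed polynomial of degree $p$, or forest of depth $p$, applied to source predictions has order at most $p$. Refitting for each draw generally creates higher interactions, which Theorem 2(a), Corollary 3, and Theorem 7 allow.

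### 3.1 Shapley allocation

The Shapley effects $\mathrm{Sh}^k_t=\sum_{S\ni k}v_S/|S|$ are nonnegative and sum to $C_t$.

**Definition 1** (Shapley allocation)**.** *At round $t$, request source $k$ with probability $\mathrm{Sh}^k_t/C_t$. Stop if $C_t=0$.*

The rule can run for a fixed number of rounds or to a *deadline* $s$. In the second case, a clock advances by $\xi_t/C_t$ before each request, where the $\xi_t$ are independent standard exponentials. Collection stops as soon as the clock exceeds $s$. Equivalently, each source delivers batches at a rate equal to its Shapley effect. Let $N(s)$ be the number of requests made.

## 4 UNDERSTANDING SHAPLEY ALLOCATION THROUGH A COMPETING POLICY

Run any policy $\pi$ on the same blocks. Let $\tau^k$ be its final count at source $k$ and $\widehat\psi$ its final posterior mean. Given our history, define

$$\delta^k_t=\mathbb P(\tau^k>r^k_t\mid\mathcal F_t),\qquad L_t=\mathbb E\big[\|\psi_\theta-\widehat\psi\|^2\mid\mathcal F_t\big],\qquad G_t=\sum_k\delta^k_t\,\mathrm{Sh}^k_t .$$

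Then $G_t/C_t$ is the probability that $\pi$ also buys our next batch. For an integer $p\ge1$, put

$$\kappa=p(p+1)/2,\qquad \eta_t=\sum_{|S|>p}v_S .$$

**Lemma 1** (Variance a competitor can remove)**.** *At every round,*

$$C_t-L_t\le\big(\sqrt{\kappa G_t}+\sqrt{\eta_t}\big)^2. \tag{1}$$

*If $\tau^k>r^k_t$ holds for at most $p$ sources almost surely, then $\eta_t$ may be replaced by zero.*

For a deadline $s$, let $n=\mathbb E N(s)$ and $\beta=n^{-1}\,\mathbb E\sum_{t<N(s)}\eta_t/C_t$. Thus $\beta$ is the share of variance above order $p$, averaged over the rounds.

**Theorem 2** (Near-optimality at every budget)**.**

*(a) For every predictor, every $p$ and $s$, and every policy $\pi$, Shapley allocation satisfies*

$$\mathbb E\,C_{N(s)}\le\frac{V^\pi}{1-\big(\sqrt{\kappa T^\pi/n}+\sqrt\beta\big)^2} \tag{2}$$

*whenever the denominator is positive. For predictors of order at most $p$,*

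$$\mathbb E\,C_{N(s)}\le\frac ns\le V^\pi+\frac{\kappa T^\pi}{s}. \tag{3}$$

*(b) Suppose the order is at most $p$ and each batch costs $\lambda>0$. Draw $s$ with density proportional to $e^{\lambda s}$ on $[0,\kappa/\lambda]$. Then*

$$\mathbb E\big[C_{N(s)}+\lambda N(s)\big]\le\frac{\kappa}{1-e^{-\kappa}}\,\inf_\pi\,(V^\pi+\lambda T^\pi).$$

*(c) Suppose the order is at most $p$ and $\|\psi_\theta\|\le M$, and use no deadline. For all integers $T,j\ge1$, all $\varepsilon\in(0,1)$, and all $t\ge j\lceil2\kappa T/\varepsilon\rceil$,*

$$\mathbb E\,C_t\le\frac{C^\star(T)}{1-\varepsilon}+2^{-j}M^2 .$$

If some policy reaches variance $V$ with expected budget $T$, then (3) with $s=\kappa T/V$ gives variance at most $2V$ with expected budget at most $p(p+1)T$. Exact low order is unnecessary. If $\beta\le1/4$, then (2) gives variance at most $2V$ once $n\ge25\kappa T$. Part (c) concerns a single run with no tuning, and holds for all budgets at once.

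For an arbitrary predictor, uniform collection matches $C^\star(T)$ with $KT$ batches. A short pilot lets Shapley allocation improve on the factor $K$.

**Corollary 3** (Arbitrary predictors)**.** *First collect $\lfloor T/\lceil K^{1/3}\rceil\rfloor$ batches from each source, at most $K^{2/3}T$ in total. Then, for a predictor of any order, (3) holds with $\kappa=K^{2/3}$ against every policy limited to $T$ batches. For bounded predictors, so does Theorem 2(c) at this $T$.*

**Gaussian sources.** The constant factors disappear in the model of Anonymous (2026). There each request returns one pair with $X\sim N(0,\Sigma^k)$ and $Y=X^\top\theta^{k,\star}+N(0,(\sigma^k)^2)$. The covariances $\Sigma^k\succ0$ and noise levels are known, and the priors are nondegenerate Gaussians. Let $J^k$ be the derivative of $\psi_\theta$ in $\theta^k$ at $\theta^\star$, and set $c^k=(\sigma^k)^2\operatorname{tr}[(J^k)^*J^k(\Sigma^k)^{-1}]$.

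**Theorem 4** (Oracle allocation without forced exploration)**.** *Suppose $\psi_\theta$ is bounded, is continuously differentiable near $\theta^\star$, and has every $J^k\ne0$. Under Shapley allocation, $P_{\theta^\star}$-almost surely,*

$$\frac{r^k_t}{t}\to\frac{\sqrt{c^k}}{\sum_j\sqrt{c^j}},\qquad t\,C_t\to\Big(\sum_k\sqrt{c^k}\Big)^2 .$$

The refitted mixture of Anonymous (2026) meets these conditions under their Assumption 1, by their Proposition 5. The limits are those of their Theorem 3, without their sampling assumption.

## 5 IMPLEMENTING ALLOCATION BY ATTRIBUTION

**Two-draw rule.** The sensitivity indices need not be computed. Suppose $\|\psi_\theta\|\le M$. Repeat the following steps a Poisson number of times, with mean $2KM^2s$.

1. Choose $k$ uniformly. Draw $\theta$ from the current posterior, and form $\theta'$ by redrawing $\theta^k$ alone.
2. With probability $\|\psi_\theta-\psi_{\theta'}\|^2/(4M^2)$, buy a batch from source $k$ and update the posterior.

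No hypothetical batch is generated, and the posterior is updated only on real data.

**Proposition 5** (Guarantee from two draws)**.** *Suppose the order is at most $p$ and some policy has $T^\pi\le T$ and $V^\pi\le V$. With $s=pT/V$, the two-draw rule has expected variance at most $2V$. In expectation, it uses at most $2p^2T$ batches and $4pKM^2T/V$ predictor fits.*

## 6 THE PRICE OF NOT PLANNING

**Setup.** A *depth-$H$ planner* knows the map $\theta\mapsto\psi_\theta$. At each round it sees its history and, for each source, the conditional joint law of $\theta^k$ and that source's next $H$ batches. It knows nothing else about the source models, but has unlimited computation. One-step lookahead has depth one, and Shapley allocation has depth zero.

A planner given targets $T,V>0$ is *$(A,B)$-competitive* if it has $\mathbb E N\le AT$ and $\mathbb E C_N\le BV$ whenever some policy has $T^\pi\le T$ and $V^\pi\le V$.

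**Theorem 6** (The price is the interaction order)**.** *Consider predictors of order at most $p$.*

*(i) For every $A>p$, some depth-zero planner is $(A,B)$-competitive with $B$ depending only on $A$ and $p$. If $\|\psi_\theta\|\le M$, it needs $O_{A,p}(K^pM^2T/V)$ posterior draws and fits in expectation.*

*(ii) For $A<p$, no planner of finite depth is $(A,B)$-competitive for any $B$. For $p=1$, no planner of finite depth improves the ratio $e/(e-1)$ in Theorem 2(b).*

*(iii) Give the planner the full model and expected time polynomial in the model's description length, $T$, and $M^2/V$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is not $(A,B)$-competitive for any constant $B$ when $p\ge3$ and $A<p-1$. Under the Unique Games Conjecture, the same holds when $p\ge2$ and $A<p$.*

**Theorem 7** (The price for arbitrary predictors)**.** *Some depth-zero planner uses at most $2\sqrt K\,T$ batches and has $\mathbb E C_N\le5\,C^\star(T)$ on every instance. Conversely, for every $H$, every $B$, and every perfect square $K\ge4$, there is a $T$ such that each depth-$H$ planner limited to $\sqrt K\,T/96$ batches has $\mathbb E C_N>B\,C^\star(T)$ on some instance.*

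In both theorems, no fixed depth of lookahead improves the worst-case factor attained at depth zero, up to constants in the second.

## 7 CONCLUSION

Sampling independent sources by their share of the current variance approximates the optimal policy of the belief MDP at every budget. The loss is governed by interactions between sources and is unaffected by the complexity of each source.

The guarantees concern predictor variance under the working model, which need not equal target error. The factor $B$ in Theorem 6(i) grows rapidly with $p$, and the best budget factor at $B=2$ is only located between $p$ and $p(p+1)$. The planner in Theorem 7 is not computationally efficient, and the lower bounds on budget inflation use rare events.

## A INFORMATION AND NOTATION

All spaces are standard Borel. Given a policy's seed, the event that its counts equal a given vector is determined by the corresponding prefixes of the streams. Hence, given $\mathcal F_t$, the blocks are independent, each conditioned on its own observed prefix. The process $C_t$ is a supermartingale, and $L_t$ is a martingale with mean $V^\pi$.

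A *rate rule* assigns $\mathcal F_t$-measurable rates $\rho^k_t\ge0$ whose total $R_t$ is at most a constant times $C_t$. It requests source $k$ with probability $\rho^k_t/R_t$, at clock time $U_{t+1}=U_t+\xi_t/R_t$, where $U_0=0$. If $R_t=0$, the state is frozen and $U_{t+1}=\infty$. The history $\mathcal F_t$ includes $\xi_0,\dots,\xi_{t-1}$ and any pilot data. For a deadline $s$ and a nonnegative adapted process $X$, define

$$\ell_t=\min(U_{t+1},s)-\min(U_t,s),\qquad\langle X\rangle=\mathbb E\sum_{t\ge0}\ell_tX_t .$$

**Lemma 8** (Clock accounting)**.** *Every rate rule satisfies:*

1. $\mathbb E\sum_{t<N(s)}X_t=\langle RX\rangle$, *and* $\mathbb E N(s)=\langle R\rangle<\infty$.
2. *If $Y\ge0$ depends only on the blocks and the competitor's seed, then* $\langle\mathbb E[Y\mid\mathcal F_t]\rangle=s\,\mathbb E Y$. *In particular,* $\langle L\rangle=sV^\pi$.
3. $\langle\sum_k\delta^k\rho^k\rangle\le T^\pi$.
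4. $\langle C\rangle=\int_0^s\mathbb E C_{N(u)}\,du\ge s\,\mathbb E C_{N(s)}$.

*Proof.* For $a\ge0$, we have $\mathbb P(\xi/R\le a)=R\,\mathbb E\min(\xi/R,a)$. Thus $\mathbb P(U_{t+1}\le s\mid\mathcal F_t)=R_t\,\mathbb E[\ell_t\mid\mathcal F_t]$, which gives the identities in part 1.

Given $\mathcal F_t$, the variable $\xi_t$ and the choice of source are independent of each other, the blocks, and the competitor's seed. Therefore

$$\langle\mathbb E[Y\mid\mathcal F_t]\rangle=\mathbb E\Big[Y\sum_t\ell_t\Big]\le s\,\mathbb E Y.$$

Taking $Y=\|\psi_\theta\|^2$ shows that $\langle R\rangle<\infty$. So $N(s)$ is finite and $\sum_t\ell_t=s$, which completes parts 1 and 2.

Call a request to source $k$ at round $t$ *shared* if $r^k_t<\tau^k$. At most $\sum_k\tau^k$ requests are shared on any path. A request is shared with conditional probability $\sum_k\delta^k_t\rho^k_t/R_t$, so part 1 gives part 3.

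Finally, $C_{N(u)}$ is the conditional variance given the history at clock time $u$. Its mean is nonincreasing in $u$, which gives part 4. □

## B PROOFS OF THE MAIN ALLOCATION RESULTS

### B.1 Proof of Lemma 1: variance a competitor can remove

Condition on $\mathcal F_t$ and drop the round index. Simulate $\pi$ on the observed prefixes. When it first needs an unobserved batch from source $k$, open the whole block $W^k$. The set of opened blocks is $Q=\{k:\tau^k>r^k\}$, so $\mathbb P(k\in Q)=\delta^k$.

Let $\mathcal Q$ be generated by the seed of $\pi$, the set $Q$, and the opened blocks. For each fixed set $S$, the event $\{Q=S\}$ is determined by the seed and the blocks in $S$. Hence, given $\mathcal Q$, the unopened blocks are independent with unchanged laws. Since $\widehat\psi$ is $\mathcal Q$-measurable,

$$\mathbb E\operatorname{Var}(\psi_\theta\mid\mathcal Q)\le L,\qquad\text{so}\qquad C-L\le\mathbb E\big\|\mathbb E[\psi_\theta-\bar\psi\mid\mathcal Q]\big\|^2. \tag{4}$$

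Here $\operatorname{Var}$ denotes mean squared distance from the mean.

For $l\ge1$, let $g_l=\sum_{|S|=l}\psi_S$. Given $\mathcal Q$, the terms with $S\cap Q=\emptyset$ keep their laws. They are orthogonal to one another and to every function of fewer than $l$ unopened blocks. Constants and the remaining terms of $g_l$ are such functions. Therefore

$$\operatorname{Var}(g_l\mid\mathcal Q)\ge\sum_{|S|=l,\ S\cap Q=\emptyset}v_S .$$

Take expectations and subtract from $\mathbb E\|g_l\|^2=\sum_{|S|=l}v_S$ to get

$$\mathbb E\big\|\mathbb E[g_l\mid\mathcal Q]\big\|^2\le\sum_{|S|=l}v_S\,\mathbb P(S\cap Q\neq\emptyset)\le a_l:=\sum_{|S|=l}v_S\sum_{k\in S}\delta^k .$$

Conditional expectation is a contraction on the terms above order $p$. So (4) and the triangle inequality give

$$C-L\le\Big(\sum_{l=1}^p\sqrt{a_l}+\sqrt\eta\Big)^2. \tag{5}$$

By Cauchy–Schwarz, $(\sum_{l\le p}\sqrt{a_l})^2\le\kappa\sum_la_l/l=\kappa G$, which proves (1).

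If $|Q|\le p$, every $S$ with $|S|>p$ contains an unopened block. Then $\mathbb E[\psi_S\mid\mathcal Q]=0$, and the term $\eta$ is absent. □

### B.2 Proof of Theorem 2: near-optimality at every budget

**Part (a).** Here $R_t=C_t$. Lemma 8 gives

$$\langle C\rangle=n,\qquad\langle\eta\rangle=\beta n,\qquad\langle L\rangle=sV^\pi,\qquad\langle G\rangle\le T^\pi.$$

Apply $\langle\cdot\rangle$ to (1) and use Minkowski's inequality:

$$n\le sV^\pi+\big(\sqrt{\kappa T^\pi}+\sqrt{\beta n}\big)^2 .$$

Lemma 8 also gives $\mathbb E C_{N(s)}\le n/s$. Rearranging proves (2), and setting $\beta=0$ proves (3).

**Part (b).** Write $n(s)=\int_0^s\mathbb E C_{N(u)}\,du$. For almost every deadline $s$, the expected cost is $n'(s)+\lambda n(s)$. Its average over $s$ is

$$\int_0^{\kappa/\lambda}\big(n'(s)+\lambda n(s)\big)\frac{\lambda e^{\lambda s}}{e^\kappa-1}\,ds=\frac{\lambda\,n(\kappa/\lambda)}{1-e^{-\kappa}}\le\frac{\kappa\,(V^\pi+\lambda T^\pi)}{1-e^{-\kappa}},$$

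where the inequality is (3).

**Part (c).** Fix $\pi$ limited to $T$ batches. Let $\sigma$ be the first round with $L_t\ge(1-\varepsilon)C_t$. Before $\sigma$, Lemma 1 shows that each request is shared with conditional probability $G_t/C_t\ge\varepsilon/\kappa$. At most $T$ requests are shared on any path, so

$$\mathbb E[(\sigma-t)_+\mid\mathcal F_t]\le\kappa T/\varepsilon\qquad\text{for every }t.$$

Let $w=\lceil2\kappa T/\varepsilon\rceil$. Markov's inequality at rounds $0,w,2w,\dots$ gives $\mathbb P(\sigma>jw)\le2^{-j}$. For $t\ge jw$, optional stopping yields

$$\mathbb E C_t\le\mathbb E C_{\sigma\wedge t}\le\frac{\mathbb E L_{\sigma\wedge t}}{1-\varepsilon}+M^2\,\mathbb P(\sigma>t)\le\frac{V^\pi}{1-\varepsilon}+2^{-j}M^2 .$$

Take the infimum over $\pi$. □

*Proof of Corollary 3.* Let $m=\lceil K^{1/3}\rceil$. Exceeding the pilot at one source takes more than $T/m$ batches, so $\pi$ does so at no more than $m-1$ sources. Lemma 1 gives $C_t-L_t\le\frac{m(m-1)}2G_t\le K^{2/3}G_t$. The proofs of (3) and part (c) use the order only through this inequality. □

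*Proof of Proposition 5.* Place the trials at the points of a Poisson process of rate $2KM^2$ on $[0,s]$. Since $\mathbb E\|\psi_\theta-\psi_{\theta'}\|^2=2\sum_{S\ni k}v_S$, the purchases follow the rate rule $\rho^k=\sum_{S\ni k}v_S$. Its total rate is at most $pC$. By (5),

$$C-L\le p\sum_la_l=p\sum_k\delta^k\rho^k.$$

Lemma 8 gives $\langle C\rangle\le sV+pT=2pT$. Hence $\mathbb E N(s)\le2p^2T$ and $\mathbb E C_{N(s)}\le2V$. Each trial uses two fits. □

### B.3 Proof of Theorem 4: oracle recovery

Let $\widehat\theta^k_t$ and $\widehat V^k_t$ be the posterior mean and covariance. The strong law, applied to each stream, shows that $r^k_t\to\infty$ implies $\widehat\theta^k_t\to\theta^{k,\star}$ and $r^k_t\widehat V^k_t\to(\sigma^k)^2(\Sigma^k)^{-1}$ almost surely (Anonymous, 2026, Proposition 4).

**Every count diverges.** Fix $k$. Because $J^k\ne0$ and $\psi$ is continuous near $\theta^\star$, there are two open balls for $\theta^k$, and a ball around each other $\theta^{j,\star}$, with the following property. Moving $\theta^k$ from the first ball to the second changes $\psi_\theta$ by at least a fixed amount, whenever the other parameters lie in their balls.

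Suppose source $k$ is sampled finitely often. Each posterior is either eventually a fixed nondegenerate Gaussian or concentrates at the truth. All these balls therefore have posterior mass bounded away from zero. With $\theta'$ obtained by redrawing $\theta^k$,

$$\mathrm{Sh}^k_t\ge\frac1{2K}\,\mathbb E_{\mu_t}\|\psi_\theta-\psi_{\theta'}\|^2$$

is then bounded away from zero, while $C_t$ is bounded. The conditional Borel–Cantelli lemma implies that $k$ is sampled infinitely often, a contradiction.

**Expansion of the Shapley effects.** Let $J=(J^1,\dots,J^K)$ and $\underline r_t=\min_kr^k_t$. Write

$$\|\psi_\theta-\psi_{\widehat\theta}-J(\theta-\widehat\theta)\|=e(\theta,\widehat\theta)\,\|\theta-\widehat\theta\|.$$

For $\widehat\theta$ near $\theta^\star$, the function $e$ is bounded, by local smoothness and global boundedness of $\psi$. It tends to zero as both arguments tend to $\theta^\star$. Cauchy–Schwarz and Gaussian fourth moments show that the remainder has posterior mean square $o(1/\underline r_t)$.

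As a function of the predictor, $\sqrt{\mathrm{Sh}^k_t}$ is a seminorm dominated by the $L^2(\mu_t)$ norm. The linear part has Shapley effect $(c^k+o(1))/r^k_t$. Hence

$$\mathrm{Sh}^k_t=c^k/r^k_t+o(1/\underline r_t). \tag{6}$$

**Limiting proportions.** Let $z_t=\sum_jc^j/r^j_t$. By (6), source $k$ is chosen with probability $c^k/(r^k_tz_t)+o(1)$. So $(r^k_t)^2/c^k$ has increments of size $O(t)$ and conditional mean $2/z_t+o(t)$, whose leading term does not depend on $k$. Its martingale part is $o(t^2)$ by the martingale strong law. Therefore

$$(r^k_t)^2/c^k-(r^j_t)^2/c^j=o(t^2)\qquad\text{for all }j,k.$$

The counts sum to $t$, which gives the proportions. Summing (6) gives the limit of $tC_t$. □

## C PROOFS OF THE RESULTS ON PLANNING

### C.1 Proof of Theorem 6(i): budget factor $p$

We favor the highest interactions, in the spirit of the maximal-monomial argument of Nisan and Smolensky (see Buhrman & de Wolf, 2002). Choose $\varepsilon\in(0,1)$ with $p(1+\varepsilon)/(1-\varepsilon)\le A$, and $b\ge1$ with $2((1+1/b)^p-1)\le\varepsilon$. Define

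$$\rho^k=\sum_{S\ni k}b^{|S|-1}v_S,\qquad\widetilde C=\sum_{S\ne\emptyset}b^{|S|-1}v_S .$$

Then $C\le\widetilde C$ and $R\le p\widetilde C$.

Use $Q$ and $\mathcal Q$ from Section B.1. For nonempty $S$, let $I_S$ indicate $S\cap Q=\emptyset$. When $I_S=1$, the Hoeffding component of $\psi_\theta$ on $S$, given $\mathcal Q$, is $\psi_S+h_S$, where

$$h_S=\sum_{\emptyset\ne U\subseteq Q}\psi_{S\cup U}=\mathbb E\Big[\sum_{U\supsetneq S}\psi_U\;\Big|\;\mathcal Q,\,(W^k)_{k\in S}\Big].$$

By (4), $\sum_S\mathbb E[I_S\|\psi_S+h_S\|^2]\le L$. By contraction, $\mathbb E[I_S\|h_S\|^2]\le\sum_{U\supsetneq S}v_U$. Also $\mathbb E[I_S\|\psi_S\|^2]=v_S\,\mathbb E I_S$. Using $\|\psi_S\|^2\le2\|\psi_S+h_S\|^2+2\|h_S\|^2$, we obtain

$$\sum_{S\neq\emptyset}b^{|S|-1}v_S\,\mathbb E I_S\le2b^{p-1}L+2\sum_{U\neq\emptyset}v_U\sum_{S\subsetneq U}b^{|S|-1}\le2b^{p-1}L+\varepsilon\widetilde C .$$

The last step holds because the inner sum equals $b^{|U|-1}((1+1/b)^{|U|}-1)$. Since $1-\mathbb E I_S\le\sum_{k\in S}\delta^k$, it follows that

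$$(1-\varepsilon)\widetilde C\le2b^{p-1}L+\sum_k\delta^k\rho^k .$$

Take $s=\varepsilon T/(2b^{p-1}V)$. Lemma 8 gives $\langle\widetilde C\rangle\le T(1+\varepsilon)/(1-\varepsilon)$. Hence

$$\mathbb E N(s)\le AT,\qquad\mathbb E C_{N(s)}\le\frac{2b^{p-1}(1+\varepsilon)}{\varepsilon(1-\varepsilon)}\,V .$$

For the implementation, take two independent posterior draws. Let $\Delta_S$ be the alternating sum of $\psi$ over the $2^{|S|}$ ways to replace coordinates of the first draw in $S$ by those of the second. Orthogonality gives $\mathbb E\|\Delta_S\|^2=2^{|S|}\sum_{U\supseteq S}v_U$ (Liu & Owen, 2006). Thus

$$\rho^k=\sum_{S\ni k,\ |S|\le p}(b-1)^{|S|-1}\,2^{-|S|}\,\mathbb E\|\Delta_S\|^2 .$$

Each term is the mean of a nonnegative variable bounded by $O_{A,p}(M^2)$. Thinning one Poisson process for each pair $(k,S)$, as in Section 5, realizes these rates exactly. □

### C.2 Proof of Theorem 6(ii): bounded lookahead

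Say that source $k$ has *delay* $d^k$ if batch $d^k+H$ shows $\theta^k$ and all its other batches are blank. While $r^k<d^k$, a depth-$H$ planner sees only the prior and blank batches at this source.

**Instances.** Fix $h\ge3$. Since $\sum_{i\ge0}(1-1/h)^{i/p}\ge p(h-1)$, we can choose $D$ with

$$\sum_{i<D}(1-1/h)^{i/p}\ge p(h-2).$$

Take $m$ groups of $p$ sources with independent $\mathrm{Bernoulli}(q)$ parameters. Let $\psi_\theta$ count the groups whose parameters all equal one. In group $j$, one uniformly chosen *fast* source has delay $\min(Y_j,D)$, where the $Y_j$ are independent geometric variables on $\{1,2,\dots\}$ with mean $h$. The other sources have delay $D$. Each realization of the delays is an instance.

Choose $m$ so that $\mathcal E=\{\sum_jY_j\le m(h+1)\}$ has probability at least $1-1/D$. Then choose $q$ so that $qmp(D+H)\le1$ and $\mathbb P(\theta=0)\ge1-1/h$. Set

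$$T=m(h+H+2),\qquad V=q^p/(4BD).$$

A policy that knows the delays reveals the fast sources, and reveals all sources if any fast parameter equals one. Its variance is zero. On $\mathcal E$, its expected budget is at most $T$.

**Cost to the planner.** Condition on $\theta=0$, and extend the planner's run by round-robin requests after it stops. Let $n_j$ count requests to group $j$ until one of its sources reaches $r^k=d^k$, with $n_j=\infty$ if none does. Given the seed and the other groups, the requests up to that time follow a fixed sequence. If the group's first $i<D$ requests give counts $a_1,\dots,a_p$, convexity yields

$$\mathbb P(n_j>i)\ge\frac1p\sum_{l=1}^p(1-1/h)^{a_l}\ge(1-1/h)^{i/p}.$$

So $\mathbb E\min(n_j,D)\ge p(h-2)$.

If the planner stops before every group has reached that time, its variance is at least $q^p(1-q^p)\ge q^p/2$. On $\mathcal E$, competitiveness limits the conditional probability of this event to $1/D$. Otherwise $N\ge\sum_j\min(n_j,D)$. This sum is at most $mD$, so

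$$AT\ge\mathbb E[N\mathbf 1_{\mathcal E}]\ge(1-1/h)\,m\,\big(p(h-2)-2\big).$$

Letting $h\to\infty$ gives $A\ge p$.

**The ratio $e/(e-1)$.** Take one source with $\psi_\theta=\theta$ uniform on $\{\pm1\}$, and a geometric delay $Y$ of mean $1/\lambda$. A planner that gives up after $a$ uninformative requests pays at least $\lambda\,\mathbb E\min(Y,a)+\mathbb P(Y>a)=1$ on average. The optimal cost for a known delay is at most $\min(1,\lambda Y)+\lambda H$. Its mean tends to $1-1/e$ as $\lambda\to0$. □

### C.3 Proof of Theorem 6(iii): polynomial-time planning

We use two hardness results for minimum vertex cover in $p$-uniform hypergraphs. For $p\ge3$, approximation within any constant below $p-1$ is NP-hard (Dinur et al., 2005). Under the Unique Games Conjecture, for $p\ge2$, so is approximation within any constant below $p$ (Khot & Regev, 2008).

Take a hypergraph on $K$ vertices with minimum cover size $v\ge1$. Let the $\theta^k$ be independent $\mathrm{Bernoulli}(q)$ with $q=K^{-3}$, and let every batch from source $k$ show $\theta^k$. Put $\psi_\theta=\sum_e\prod_{k\in e}\theta^k$, summing over edges.

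One policy reads a minimum cover, and then every source if it has seen a one. It has variance zero and expected budget at most $T=v+1/K$. Set $V=q^p/(4BK)$. The reduction tries every value of $v$.

Simulate the planner, answering zero to each request. If it leaves an edge untouched, its variance is at least $q^p/2$, because the edge products have nonnegative covariances. Since $\mathbb P(\theta=0)\ge1-K^{-2}$, the requested vertices form a cover with probability at least $1-1/K$. Their expected number is at most $AT/(1-K^{-2})$.

For any $A'>A$ and large $K$, Markov's inequality gives a cover of size at most $A'v$ with probability bounded away from zero. This remains true after truncating the simulation at a polynomial time. Repetition gives a randomized polynomial-time $A'$-approximation. □

### C.4 Proof of Theorem 7: arbitrary predictors

**Upper bound.** Collect $\lfloor T/\sqrt K\rfloor$ batches from each source. A policy limited to $T$ batches exceeds this pilot at no more than $\sqrt K$ sources.

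Given the pilot, consider strategies that adaptively read at most $\sqrt K$ whole parameters $\theta^k$ and output an estimate $f(\theta)$. Backward induction gives one minimizing the posterior mean of $\|f(\theta)-\psi_\theta\|^2$. It depends only on the current posterior and $\psi$.

Any policy limited to $T$ batches can be imitated by a randomized strategy of this kind. When the policy passes the pilot at source $k$, read $\theta^k$ and simulate the rest of that stream. Hence

$$\mathbb E\|f(\theta)-\psi_\theta\|^2\le C^\star(T).$$

Now run the optimal strategy. When it asks for $\theta^k$, bring source $k$ up to $T$ batches and answer with a draw $\widetilde\theta^k$ from its posterior. The total number of batches is at most $2\sqrt K\,T$.

Let $\mathcal G$ be generated by the first $T$ batches of all sources, and put $u=\mathbb E[\psi_\theta\mid\mathcal G]$. Then $\mathbb E\|u-\psi_\theta\|^2\le C^\star(T)$. By independence, the answers are coordinates of a vector $\widetilde\theta$ that is an independent copy of $\theta$ given $\mathcal G$. Therefore

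$$\mathbb E\|f(\widetilde\theta)-\psi_\theta\|^2=\mathbb E\|f(\theta)-u\|^2+\mathbb E\|u-\psi_\theta\|^2\le4C^\star(T)+C^\star(T).$$

The final posterior mean does at least as well as $f(\widetilde\theta)$.

**Instances for the lower bound.** We may assume $H\ge1$. Take $m=\sqrt K$ groups of $m$ sources with independent $\mathrm{Bernoulli}(q)$ parameters, where $q=\gamma^m$ and $\gamma$ is small. Let $\psi_\theta$ indicate that some group is all ones.

Each source emits a signal in batches $2H,4H,\dots$ and is otherwise blank. In each group, one uniformly chosen fast source has signals equal to $\theta^k$. At the other sources, each signal independently equals $\theta^k$ with probability $1-\gamma$ and equals zero otherwise. Set $T=6mH$, enough for $3m$ signals.

**A good policy.** Read one signal from each fast source. In the first group with a positive signal, if any, read each other source until it signals one, using at most $2m$ signals in total. Output one only if the whole group is confirmed.

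An error requires an all-ones group. It also requires either a positive fast source in another group or at least $m$ missed signals out of $2m$. So

$$C^\star(T)\le mq^m\,(mq+4^m\gamma^m)=(m^2+m4^m)\,q^m\gamma^m. \tag{7}$$

**Cost to the planner.** The planner has at most $m^2H/16$ batches. Condition on $\theta=0$, which has probability at least $1/2$ for small $\gamma$. Call a source *probed* once it has received $H$ requests. Before then, its type is invisible.

Given the seed and the other groups, a group's sources are probed in a fixed order until its fast source is probed. So the fast source is among the first $\lfloor m/4\rfloor$ probed with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ this happens in fewer than $m/2$ groups. Also, fewer than $m/4$ groups receive more than $mH/4$ batches.

On that event some group is of neither kind. Its fast source is unprobed, and it has emitted at most $m/8$ signals. Its posterior probability of being all ones is therefore at least $q^m\gamma^{m/8}$. The posterior probability that $\psi_\theta=1$ is at most $mq^m\le1/2$. Averaging over the instances,

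$$\mathbb E C_N\ge q^m\gamma^{m/8}/8 .$$

For small $\gamma$, this exceeds $B$ times the bound in (7). □

## D AN ADDITIONAL RESULT FOR BOOLEAN FUNCTIONS

Let $f:\{0,1\}^K\to\{0,1\}$ have a uniform input. Bit $k$ is revealed after an unknown number of unit investments. Let $\mathrm{Inf}^k$ be the probability that flipping bit $k$ changes $f$, and let $\mathbf I=\sum_k\mathrm{Inf}^k$.

Suppose a strategy that knows the costs has error at most $\varepsilon$ and expected cost at most $T$. Given $T$, Nadimpalli et al. (2025) obtain error $O(\varepsilon)$ at expected cost $O(\mathbf I\,T\log K/\varepsilon^2)$. The clock removes the logarithm and one factor of $1/\varepsilon$.

**Proposition 9** (Unknown costs)**.** *Run the two-draw rule with $s=2T/\varepsilon$ and output the more likely value of $f$. The error is at most $2\varepsilon$, and the expected cost is at most $\mathbf I\,T/(2\varepsilon)$.*

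*Proof.* We use the two-function inequality of O'Donnell et al. (2005). If a decision tree computes $g$ and reads bit $k$ with probability $\delta^k$, then for independent uniform $x,y$,

$$\mathbb P(g(x)\ne f(y))\le\mathbb P(g(x)\ne f(x))+\tfrac12\sum_k\delta^k\,\mathrm{Inf}^k .$$

Apply this to the current restriction of $f$ and the simulated competitor, averaging over its seed. The left side is at least the current Bayes error, and $\rho^k=\mathrm{Inf}^k/4$. The expected Bayes error is nonincreasing in clock time. By Lemma 8, at the deadline it is at most $\varepsilon+2T/s=2\varepsilon$.

The current influence of bit $k$ is at most the conditional probability that flipping it changes the original $f$. Parts 1 and 2 of Lemma 8 then give $\mathbb E N(s)\le s\mathbf I/4=\mathbf I\,T/(2\varepsilon)$. □
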